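# Polynomial lower bounds on the sum-of-squares degree needed to verify the distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on the distortion of the kernel of a design $X$ gives oracle inequalities for the lasso and the Dantzig selector, through an interpolation inequality between $\|\gamma\|_2$, $\|\gamma\|_1$ and $\|X\gamma\|_2$. We ask whether any design allows this inequality to be verified efficiently by the sum-of-squares hierarchy in the variables $\gamma_i,|\gamma_i|$ on the unit $\ell_1$-sphere.

For every subspace of $\mathbb R^p$ of codimension $n\le p/3$, the distortion verified in this way in degree $k$ is at least $c\,k^{-6}n^{1/8}\sqrt{p/n}$. For every $n\times p$ design with normalized columns and $p\ge 3n$, verifying the inequality with a bounded constant at sparsity $n^{2/3+\epsilon}\le n$ requires degree $n^{\Omega(\epsilon)}$. The exponent $2/3$ is attained in degree two. In every proportional dimension, verifying a bounded distortion requires degree $p^{\Omega(1)}$. No incoherence, randomness or complexity assumption is used.

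## 1. Introduction

In the linear model $y=X\beta^\star+\varepsilon$, with $X\in\mathbb R^{n\times p}$ and $n<p$, the lasso and the Dantzig selector can be computed in polynomial time. On a good design they do almost as well as an oracle that knows the positions of the $s$ largest coefficients of $\beta^\star$. Random designs are good up to $s\approx n/\log(ep/n)$. Checking that a given design is good is much harder, and the classical tractable tests stop at $s\approx\sqrt n$ [JN11, dAEG11].

De Castro [dC13] reduced this check to the *distortion* of the kernel $\Gamma$ of $X$,
$$\delta(\Gamma)=\max_{\gamma\in\Gamma\setminus\{0\}}\frac{\sqrt p\,\|\gamma\|_2}{\|\gamma\|_1}.$$
If $X$ has rank $n$ and smallest singular value $\rho_n$, his Theorem 1.1 states that
$$\|\gamma\|_2\le\frac{\delta(\Gamma)}{\sqrt p}\|\gamma\|_1+\frac{2\delta(\Gamma)}{\rho_n}\|X\gamma\|_2\qquad\text{for all }\gamma\in\mathbb R^p.\tag{1}$$
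His Universal Distortion Property (UDP) and his oracle inequalities follow, up to a sparsity of order $p/\delta(\Gamma)^2$. This order is optimal for the subspaces of codimension $n$ of Kashin [Kas77] and Garnaev and Gluskin [GG84], which satisfy
$$\delta(\Gamma)\le C\sqrt{(p/n)\log(ep/n)}.\tag{2}$$

Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

### 1.1. Our goal

Can one choose a design for which (1), with the value (2), is established by a semidefinite program of polynomial size? Worst-case and average-case hardness results do not answer this question, since the experimenter may build the design with its verification in mind. A negative answer has to cover every design. We give such an answer for the sum-of-squares hierarchy attached to (1).

### 1.2. Framework

We write the interpolation inequality in the form
$$\|\gamma\|_2^2\le\Delta^2\|X\gamma\|_2^2+\frac1s\|\gamma\|_1^2 .\tag{3}$$
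It gives $\|\gamma_S\|_1\le\Delta\sqrt{|S|}\,\|X\gamma\|_2+\kappa_0\|\gamma\|_1$ whenever $|S|\le\kappa_0^2s$. This is the condition $\mathrm{UDP}(\kappa_0^2s,\kappa_0,\Delta)$ of [dC13]. Thus $s$ is a sparsity level, and $\Delta$ measures the amplification of the noise.

Introduce a variable $t_i$ standing for $|\gamma_i|$, and let $\mathcal L$ be the set of the $2p$ linear forms $t_i\pm\gamma_i$. For $k\ge2$, let $\mathcal P_k$ be the cone of finite sums of polynomials
$$\ell_1\cdots\ell_r\,f(\gamma,t)^2,\qquad r\ge0,\quad \ell_j\in\mathcal L,\quad r+2\deg f\le k .$$

**Definition 1.1 ($\mathrm V_k(s,\Delta)$) —** *A matrix $X$ with $p$ columns satisfies $\mathrm V_k(s,\Delta)$ if there is $P\in\mathcal P_k$ such that*
$$\Delta^2\|X\gamma\|_2^2+\frac1s-\|\gamma\|_2^2=P(\gamma,|\gamma|)\qquad\text{whenever }\|\gamma\|_1=1.\tag{4}$$

This property implies (3). It is the feasibility of a semidefinite program of size $p^{O(k)}$, namely the degree-$k$ level of the sum-of-squares hierarchy [Par00, Las01]. A certificate may use the relations $t_i^2=\gamma_i^2$ and $\sum t_i=1$, as well as all products of the inequality constraints. Its coefficients may be arbitrarily large. The property is preserved when columns are deleted, when $\Delta$ increases and when $s$ decreases.

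### 1.3. The verifiable distortion

Let $\Pi_\Gamma$ be the orthogonal projection onto a nonzero subspace $\Gamma\subseteq\mathbb R^p$.

**Definition 1.2 —** *The distortion verifiable in degree $k$, denoted by $\delta_k(\Gamma)$, is the infimum of the $\delta>0$ such that $\mathrm{Id}-\Pi_\Gamma$ satisfies $\mathrm V_k(p/\delta^2,\delta)$.*

In high degree this definition loses only a constant factor.

**Proposition 1.3 —** *It holds $\delta(\Gamma)\le\delta_k(\Gamma)$ for all $k\geq 2$, and $\delta_k(\Gamma)\le3\,\delta(\Gamma)$ for $k\ge5p$.*

## 2. Limits of verification

Each of our two lower bounds has a part on designs and a part on subspaces.

**Theorem 2.1 —** *Let $p\ge3n$, and let $X\in\mathbb R^{n\times p}$ have columns of $\ell_2$-norm at most $1$. If $X$ satisfies $\mathrm V_k(s,\Delta)$ with $\Delta\ge1$, then*
$$\Delta^2+\frac ns\ \ge\ \frac{c}{k^{16}}\Big(\frac n{\Delta^2}\Big)^{1/3}.\tag{5}$$
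*— For every $1\le n\le p/3$ and every subspace $\Gamma\subseteq\mathbb R^p$ of codimension at most $n$,*
$$\delta_k(\Gamma)\ \ge\ \frac{c\,n^{1/8}}{k^{6}}\sqrt{\frac pn}.\tag{6}$$

✧ Fix $\Delta$ and $0<\epsilon\le1/3$. By (5), the sparsity level $s=n^{2/3+\epsilon}$ requires a degree at least of order $n^{\epsilon/16}$.

✧ By (6), verifying the optimal distortion (2) requires $k\ge c\,n^{1/48}/\log^{1/12}(ep/n)$. If $\delta_k$ is used in place of $\delta$ in the oracle inequalities of [dC13], their sparsity level is at most $Ck^{12}n^{3/4}$.

### 2.1. Results in every proportional dimension

For smaller kernels we obtain a weaker bound on the distortion. The degree needed for a bounded distortion remains polynomial.

**Theorem 2.2 —** *Let $0<\alpha\le1$. Let $X$ have $p$ columns of $\ell_2$-norm at most $1$, and a kernel of dimension at least $\alpha p$. If $X$ satisfies $\mathrm V_k(s,\Delta)$ with $\Delta\ge1$, then*
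$$\log p\le C\,\Delta^2\log\Big(\frac2\alpha\Big)\log\Big(\frac{k(\Delta^2+p/s)}\alpha\Big).\tag{7}$$
*— For every subspace $\Gamma\subseteq\mathbb R^p$ of dimension at least $\alpha p$, the bound $\delta_k(\Gamma)\le D$ implies*
$$k\ \ge\ \frac\alpha D\;p^{\,c/(D^2\log(2/\alpha))}.\tag{8}$$

✧ Thus, for a section of proportional dimension and bounded distortion, verifying a bounded distortion takes degree $p^{\Theta(1)}$. The upper bound on the degree is Proposition 1.3.

### 2.2. Sharpness

The exponent $2/3$ in Theorem 2.1 cannot be improved.

**Theorem 2.3 —** *For infinitely many $n$, there is $X\in\mathbb R^{n\times3n}$ with unit columns that satisfies $\mathrm V_2\big(c(n/\log n)^{2/3},\sqrt2\big)$. Moreover, $\delta_2(\ker X)\le C n^{1/6}(\log n)^{1/3}$.*

✧ Consider designs with $p=3n$ unit columns and a fixed $\Delta\ge\sqrt2$. The best verifiable sparsity level is then $n^{2/3+o(1)}$, for every degree $2\le k\le n^{o(1)}$.

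The gain over $\sqrt n$ comes from the relations $t_i^2=\gamma_i^2$. Without them the classical limit persists, even if the equations $X\gamma=0$ may be used exactly.

**Proposition 2.4 —** *Let $X\in\mathbb R^{n\times p}$ with $p\ge2n$. Suppose that some $P\in\mathcal P_k$ satisfies $1/s-\|\gamma\|_2^2=P(\gamma,t)$ for all $(\gamma,t)\in\mathbb R^{2p}$ with $X\gamma=0$ and $\sum t_i=1$. Then $s\le Ck^{16}\sqrt n$.*

## 3. An overview of the standard results

### 3.1. The standard certificates

✦ **Linear and semidefinite relaxations.** Juditsky and Nemirovski [JN11] gave a linear program that certifies the nullspace property. They proved that it cannot pass $s=O(\sqrt n)$ unless the design is nearly square. Semidefinite relaxations of that property and of the distortion are studied in [dAEG11, dA11]. These works treat fixed relaxations. Proposition 2.4 is an analogue, for the distortion, covering a whole hierarchy.

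✦ **Absolute values of the Gram matrix.** Kümmerle and Mixon [KM26] constructed explicit restricted isometries of order $n^{2/3-o(1)}$. They showed that $2/3$ is the limit of arguments using only the absolute values of the Gram matrix. Theorem 2.1 finds the same exponent for the one-sided inequality (3), with certificates that may use all the entries of $X$. Theorem 2.3 starts from their frame. It replaces their incidence estimate by a tensor product, which makes the proof spectral.

✦ **Sums of squares.** The hierarchy certifies that random subspaces of dimension about $\sqrt p$ are almost Euclidean [BBH+12]. Larger dimensions are reached in subexponential time in [GHR24]. Lower bounds on the hypercube are known for random instances [GJJ+20], and for deterministic instances under incoherence hypotheses [MRX20, Kun20]. We borrow from the last two papers the plan of extending a degree-two solution to higher degrees.

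✦ **Computational hardness.** Approximating the distortion in the worst case is studied in [Bha26], and certifying the restricted isometry of random designs in [WBP16]. Such results leave room for well-chosen designs.

### 3.2. The results

| Reference | Designs | Certificate | Limit |
|---|---|---|---|
| [JN11] | not nearly square | linear program, nullspace property | $s\lesssim\sqrt n$ |
| [KM26] | unit columns, $n/p\to0$ | absolute Gram matrix, restricted isometry | $s\lesssim n^{2/3}$ |
| Theorem 2.1 | unit columns, $p\ge3n$ | $\mathrm V_k$, fixed $\Delta$, $s\le n$ | $s\lesssim k^{16}n^{2/3}$ |
| Theorem 2.1 | codimension $n\le p/3$ | $\delta_k$ | $\delta_k\gtrsim k^{-6}n^{1/8}\sqrt{p/n}$ |
| Theorem 2.2 | dimension $\Omega(p)$ | $\delta_k=O(1)$ | $k\ge p^{\Omega(1)}$ |

*Table 1. Limits that hold for every design in the indicated class.*

The proofs use a random vector $(\gamma,t)$ with $\gamma$ in the kernel. It is Gaussian apart from a few large jumps, and it need not satisfy $t_i\ge|\gamma_i|$. A polynomial of low degree that tries to detect a violation becomes large on the jumps, and the jumps do satisfy the constraints.

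*Remark.* Our results concern the certificates defined above. They do not cover:

- certificates with denominators;
- additional variables for supports or signs;
- the joint use of the exact equations $X\gamma=0$ and $t_i^2=\gamma_i^2$.

They also do not rule out explicit constructions analysed by other means. For instance, the explicit subspaces of [GLR10] of codimension at most $p/3$ have distortion $p^{o(1)}$, and (6) applies to them. We leave open the gap between the exponent $1/8$ in (6) and the exponent $1/6$ in Theorem 2.3.

## Appendix A

We write $\Lambda(\gamma,t)=\sum_it_i$. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top$. For matrices, $|\cdot|$ and $\le$ are entrywise, while $\preceq$ is the semidefinite order. A matrix is *completely positive* if it is a finite sum of matrices $xx^\top$ with $x\ge0$.

We first replace the relations $t_i^2=\gamma_i^2$ by a penalty.

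**Lemma A.1 —** *Suppose that $X$ has columns of norm at most $1$ and satisfies $\mathrm V_k(s,\Delta)$. Then some $Q\in\mathcal P_k$ satisfies*
$$Q(\gamma,t)=\Delta^2\|t\|_2^2-(1+\Delta^2)\|\gamma\|_2^2+\frac1s$$
*for all $(\gamma,t)$ with $X\gamma=0$ and $\Lambda(\gamma,t)=1$.*

**Proof of Lemma A.1 —** Let $T_i$ send a polynomial to its remainder modulo $\gamma_i^2-t_i^2$, of degree at most one in $\gamma_i$. We claim that $T_i$ preserves $\mathcal P_k$.

Consider a term $\ell_1\cdots\ell_rf^2$, where we may assume that the $\ell_j$ are distinct. Write $T_if=f_0+\gamma_if_1$. The map $T_i$ commutes with multiplication by the forms that do not involve $\gamma_i$. If both $t_i+\gamma_i$ and $t_i-\gamma_i$ occur, the term is sent to zero. The other cases follow from
$$T_i\big((t_i\pm\gamma_i)f^2\big)=(t_i\pm\gamma_i)(f_0\pm t_if_1)^2,$$
$$T_i(f^2)=(f_0+\gamma_if_1)^2+(t_i+\gamma_i)(t_i-\gamma_i)f_1^2 .$$

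Let $T=T_1\cdots T_p$, and let $R(\gamma,t)$ be the left side of (4) minus $P(\gamma,t)$. Fix $t$ with positive entries summing to $1$. The polynomial $TR(\cdot,t)$ is affine in each $\gamma_i$ and vanishes at all the points $(\pm t_1,\dots,\pm t_p)$, so it is zero. Hence $TR$ vanishes on the hyperplane $\Lambda=1$. On that hyperplane,
$$TP=\Delta^2\|X\gamma\|_2^2+\Delta^2\sum_i\|X_i\|_2^2(t_i^2-\gamma_i^2)+\frac1s-\|t\|_2^2,$$
where the $X_i$ are the columns of $X$. Take
$$Q=TP+\sum_i\big(1+\Delta^2(1-\|X_i\|_2^2)\big)(t_i+\gamma_i)(t_i-\gamma_i).\qquad\square$$

**Lemma A.2 —** *Let $\phi$ be a polynomial of degree at most $k$ that is nonnegative on $[-1,1]$. For all $\lambda\in\mathbb R$ and $w>0$,*
$$\Big(16k^2|\lambda|+256k^8\frac{\lambda^2}w\Big)\phi(0)+\lambda\phi'(0)+w\int_0^1v\,\phi(v)\,dv\ \ge\ 0 .$$

**Proof of Lemma A.2 —** Let $\eta=1/(16k^2)$, and let $A$ be the maximum of $\phi$ on $[-\eta,1]$. Markov's inequality for polynomials gives $|\phi'|\le2k^2A$ and $|\phi''|\le4k^4A$ on this interval. Hence $\phi\ge A/2$ at its points within distance $4\eta$ of a maximizer. These points include a subinterval of $[0,1]$ of length $3\eta$, so that $A\le128k^4\int_0^1v\phi(v)\,dv$.

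We may assume $\lambda\ne0$. Let $m$ be the coefficient of $\phi(0)$ in the statement. Since $|\lambda/m|\le\eta$, Taylor's formula gives
$$0\le m\,\phi(\lambda/m)\le m\phi(0)+\lambda\phi'(0)+2k^4A\lambda^2/m .$$
The last term is at most $w\int_0^1v\phi(v)\,dv$. $\square$

The next proposition is the main step.

**Proposition A.3 —** *Let $0<\varrho,\vartheta\le1$, and let $M,Y_0,Y_1$ be positive semidefinite $N\times N$ matrices. Assume that:*

- *the rows of $M$ and $Y_0$ have $\ell_2$-norm at most $\varrho N^{-3/2}$;*
- *$Y_1$ is completely positive, with row sums at most $\vartheta/N$;*
- *$|M|\le Y:=Y_0+Y_1+N^{-2}J$.*

*Then, for every $k\ge2$, there are a number $0<b\le Ck^8$ and a random vector $(\gamma,t)\in\mathbb R^{2N}$ with finite moments such that:*

1. *almost surely, $\gamma$ lies in the range of $M$ and $\Lambda(\gamma,t)=1$;*
2. *$\mathbb E\,P(\gamma,t)\ge0$ for all $P\in\mathcal P_k$;*
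3. *$b^2\,\mathbb E\|\gamma\|_2^2\ge\operatorname{tr}M$ and $b^2\,\mathbb E\|t\|_2^2\le\operatorname{tr}Y_0+(1+\vartheta)\operatorname{tr}Y_1+C\varrho^4+Ck^{16}/N$.*

**Proof of Proposition A.3 —** We identify linear forms with vectors, and we write $t(y)$ for the $t$-part of $y\in\mathbb R^{2N}$. Let $\Sigma$ be block diagonal with blocks $M$ and $Y$. Since $|M|\le Y$,
$$\ell^\top\Sigma\,\ell'\ge0\qquad\text{for all }\ell,\ell'\in\mathcal L.\tag{A.1}$$

✧ *The jumps.* We define a finite family of vectors $y_a\in\mathbb R^{2N}$ with rates $\nu_a>0$. They are of three kinds.

(i) Put $u_i=(N/\varrho)(|Me_i|+|Y_0e_i|)$. Then $\|u_i\|_2\le2/\sqrt N$, $\|u_i\|_1\le2$ and $u_i(j)=u_j(i)$. For $\ell=t_i+\sigma\gamma_i$ with $\sigma=\pm1$, put $d_\ell=(\sigma Me_i,Y_0e_i)$. Take the two vectors
$$y_\ell^\pm=\tfrac15\Big[(0,\varrho^2e_i+u_i)\pm\frac N\varrho\,d_\ell\Big],$$
each with rate $1/N$. For $\ell'=t_j\pm\gamma_j$ we have $(N/\varrho)|\ell'(d_\ell)|\le u_i(j)$. It follows that
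$$\ell'(y_\ell^\pm)\ge0,\qquad \ell(y_\ell^\pm)\ge\varrho^2/5,\qquad 0\le t(y_\ell^\pm)\le(\varrho^2e_i+2u_i)/5 .$$

(ii) Write $Y_1=\sum_h\omega_hx_hx_h^\top$, with $\omega_h>0$, $x_h\ge0$ and $\|x_h\|_1=1$. Take $(0,x_h)$ with rate $\vartheta\omega_h$. The $i$-th row sum of $Y_1$ is $\sum_h\omega_hx_h(i)\le\vartheta/N$.

(iii) Take $(0,\mathbf 1/N)$ with rate $1$.

Every $y_a$ has its $\gamma$-part in the range of $M$. It satisfies $0\le\Lambda(y_a)\le1$, and $\ell(y_a)\ge0$ for all $\ell\in\mathcal L$. The estimates above also give, for each $j$,
$$\sum_a\nu_a\le6,\qquad\sum_a\nu_at_j(y_a)\le\frac6N,\qquad\sum_a\nu_a\|t(y_a)\|_2^2\le\vartheta\operatorname{tr}Y_1+C\varrho^4+\frac CN.\tag{A.2}$$

For $\ell=t_i\pm\gamma_i$, we have
$$\Sigma\ell=\frac{5\varrho}{2N}\big(y_\ell^+-y_\ell^-\big)+\sum_h\omega_hx_h(i)\,(0,x_h)+\frac1N\,(0,\mathbf 1/N).$$
This is a decomposition $\Sigma\ell=\sum_a\lambda_ay_a$ that involves only indices with $\ell(y_a)>0$. Over these indices,
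$$\sum_a\Big(|\lambda_a|+\frac{\lambda_a^2}{\nu_a\ell(y_a)}\Big)\le\frac CN.\tag{A.3}$$
Indeed, in the first kind the factors $\varrho^2$ cancel. The second kind contributes $(1+1/\vartheta)\sum_h\omega_hx_h(i)\le2/N$, and the third contributes $2/N$.

✧ *The random vector.* Let $\nu$ be the measure defined by $\int F\,d\nu=\sum_a\nu_a\int_0^1F(vy_a)\,dv$. Let $\mathcal N$ be a Poisson process with intensity $\nu$, and let $g$ be an independent centered Gaussian vector with covariance $\Sigma$. Put $m=256Ck^8/N$, with $C$ as in (A.3), and
$$\xi=(0,m\mathbf 1)+g+\sum_{y\in\mathcal N}y .$$

✧ *A bound on $\Lambda$.* Let $f$ be a polynomial of degree at most $k$, and write $D_yf=f(\cdot+y)-f$. Then
$$\mathbb E\|\Sigma^{1/2}\nabla f(\xi)\|_2^2\le k\,\mathbb Ef(\xi)^2,\qquad\int\mathbb E\big(D_yf(\xi)\big)^2\nu(dy)\le k\,\mathbb Ef(\xi)^2 .$$
The first inequality follows from the Hermite expansion, conditionally on $\mathcal N$. For the second, condition on $g$ and use the Fock space identity [LP11],
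$$\mathbb Ef(\xi)^2=\sum_{j\ge0}\frac1{j!}\int\big(\mathbb E\,D_{y_1}\cdots D_{y_j}f(\xi)\big)^2\,d\nu^{\otimes j}.$$
The terms with $j>k$ vanish. Applying the identity to $D_yf$ and integrating in $y$ gives the same series with its $j$-th term multiplied by $j$.

Since $\Lambda^\top\Sigma\Lambda=\mathbf 1^\top Y\mathbf 1\le3$, Gaussian integration by parts gives
$$\mathbb E\big[\Lambda(g)f(\xi)^2\big]=2\,\mathbb E\big[f(\xi)\langle\Sigma\Lambda,\nabla f(\xi)\rangle\big]\le2\sqrt{3k}\;\mathbb Ef(\xi)^2 .$$
By Mecke's formula, the number $|\mathcal N|$ of jumps satisfies
$$\mathbb E\big[|\mathcal N|f(\xi)^2\big]=\int\mathbb Ef(\xi+y)^2\,\nu(dy)\le(12+2k)\,\mathbb Ef(\xi)^2 .$$
Moreover, $\Lambda(\xi)\le mN+\Lambda(g)+|\mathcal N|$. With $b=mN+2\sqrt{3k}+12+3k\le Ck^8$, we obtain
$$\mathbb E\big[\Lambda(\xi)f(\xi)^2\big]\le(b-k)\,\mathbb Ef(\xi)^2.\tag{A.4}$$

✧ *Positivity.* Let $F$ have degree at most $k$ and be of the form $f^2$ or $(b-\Lambda)f^2$. We claim that
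$$\mathbb E\big[\ell_1(\xi)\cdots\ell_r(\xi)F(\xi)\big]\ge0\qquad\text{for all }r\le k\text{ and }\ell_1,\dots,\ell_r\in\mathcal L.\tag{A.5}$$

The polynomial $\Psi(z)=\mathbb EF(\xi+z)$ has degree at most $k$. By (A.4), applied to the translates of $f$, it is nonnegative on the slab $\{|\Lambda|\le k\}$.

For a nonempty $B\subseteq\{1,\dots,r\}$, define an operator on polynomials by
$$(\mathcal C_B\Phi)(z)=\int\prod_{j\in B}\ell_j(y)\,\Phi(z+y)\,\nu(dy)+\begin{cases}m\Phi(z)+\langle\Sigma\ell_j,\nabla\Phi(z)\rangle&\text{if }B=\{j\},\\ (\ell_j^\top\Sigma\ell_{j'})\,\Phi(z)&\text{if }B=\{j,j'\},\ j\ne j',\\ 0&\text{if }|B|\ge3.\end{cases}$$
These operators commute and do not increase the degree. They satisfy
$$\mathbb E\big[\ell_1(\xi)\cdots\ell_r(\xi)F(\xi)\big]=\sum_\pi\Big(\prod_{B\in\pi}\mathcal C_B\Big)\Psi\,(0),\tag{A.6}$$
where $\pi$ ranges over the partitions of $\{1,\dots,r\}$.

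To see this, write $\mathbb Ee^{\langle u,\xi\rangle}=e^{\psi(u)}$, where
$$\psi(u)=\langle u,(0,m\mathbf 1)\rangle+\tfrac12u^\top\Sigma u+\int\big(e^{\langle u,y\rangle}-1\big)\,\nu(dy).$$
The operator $\mathcal C_B$ multiplies $e^{\langle u,\cdot\rangle}$ by the derivative of $\psi$ at $u$ in the directions $(\ell_j)_{j\in B}$. For $F=e^{\langle u,\cdot\rangle}$, identity (A.6) is therefore the chain rule for the derivatives of $e^\psi$. Differentiating at $u=0$ gives it for all polynomials $F$.

It remains to show that, if $\Phi$ has degree at most $k$ and is nonnegative on $\{|\Lambda|\le R\}$, then $\mathcal C_B\Phi$ is nonnegative on $\{|\Lambda|\le R-1\}$. For $|B|\ge2$, this follows from (A.1) and the properties of the jumps.

Suppose that $B$ is a singleton with form $\ell$, and let $|\Lambda(z)|\le R-1$. The polynomials $\phi_a(v)=\Phi(z+vy_a)$ are nonnegative on $[-1,1]$. Keeping only the indices that occur in (A.3), we get
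$$(\mathcal C_B\Phi)(z)\ge m\Phi(z)+\sum_a\Big[\lambda_a\phi_a'(0)+\nu_a\ell(y_a)\int_0^1v\,\phi_a(v)\,dv\Big].$$
This is nonnegative by Lemma A.2, inequality (A.3) and the choice of $m$. A partition in (A.6) has at most $k$ blocks, so (A.5) follows.

✧ *Normalization.* Write $\xi=(\gamma^0,t^0)$ and set
$$\gamma=\frac{\gamma^0}b,\qquad t=\frac1b\Big(t^0+\frac{b-\Lambda(\xi)}N\,\mathbf 1\Big).$$
Property 1 is clear. For $\ell\in\mathcal L$ we have $b\,\ell(\gamma,t)=\ell(\xi)+(b-\Lambda(\xi))/N$. Expanding the products and applying (A.5) gives property 2.

Finally, $\mathbb E\|\gamma^0\|_2^2\ge\operatorname{tr}M$, and
$$b^2\|t\|_2^2=\|t^0\|_2^2+\frac{b^2-\Lambda(\xi)^2}N,\qquad\mathbb E\|t^0\|_2^2=\operatorname{tr}Y+\|\mathbb Et^0\|_2^2+\int\|t(y)\|_2^2\,\nu(dy).$$
By (A.2), the entries of $\mathbb Et^0$ lie in $[0,m+6/N]$. The last estimate of (A.2) then gives property 3. $\square$

We will use Proposition A.3 as follows. Suppose that $X$ has $N$ columns of norm at most $1$, satisfies $\mathrm V_k(s,\Delta)$, and has $XM=0$. Taking the expectation of the polynomial $Q$ of Lemma A.1 yields
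$$(1+\Delta^2)\operatorname{tr}M\le\Delta^2\Big(\operatorname{tr}Y_0+(1+\vartheta)\operatorname{tr}Y_1+C\varrho^4\Big)+Ck^{16}\Big(\frac{\Delta^2}N+\frac1s\Big).\tag{A.7}$$
We now need matrices $Y\ge|M|$ whose trace is close to that of $M$.

**Proof of Theorem 2.1 —** Keep $N=3n$ columns of $X$.

✧ *Reweighting.* We use a reweighting of leverage scores, as in [CLM+15]. We claim that there are a diagonal matrix $D$ with entries in $[0,1]$, at least $n$ of them equal to $1$, and a matrix $0\preceq\Pi\preceq\mathrm{Id}$, such that
$$\Pi_{ii}\ge\tfrac12\ \text{ for all }i,\qquad XD\Pi DX^\top=0 .$$

For $\eta>0$, maximize
$$\tfrac12\sum_i\log d_i-\log\det(\eta\,\mathrm{Id}+S),\qquad S=\sum_id_iX_iX_i^\top,$$
over $d\in(0,1]^N$. The maximum is attained, because the determinant is bounded below. At a maximizer, the numbers $d_iX_i^\top(\eta\,\mathrm{Id}+S)^{-1}X_i$ are at most $1/2$, with equality when $d_i<1$. Their sum is at most $n$, so at most $2n$ weights differ from $1$.

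Put $D=\operatorname{Diag}(\sqrt{d_i})$ and $\Pi=\mathrm{Id}-DX^\top(\eta\,\mathrm{Id}+S)^{-1}XD$. Then $0\preceq\Pi\preceq\mathrm{Id}$, $\Pi_{ii}\ge1/2$, and
$$XD\Pi DX^\top=\eta S(\eta\,\mathrm{Id}+S)^{-1}\preceq\eta\,\mathrm{Id}.$$
A limit point as $\eta\to0$ proves the claim.

✧ *The matrices.* Let $(2/N)^{1/3}\le\tau\le1$. Define $A_{ij}=|\Pi_{ij}|$ if $i\ne j$ and $|\Pi_{ij}|>\tau$, and $A_{ij}=0$ otherwise. Since $\Pi^2\preceq\Pi$,
$$\sum_jA_{ij}^2\le\Pi_{ii}-\Pi_{ii}^2\le\tfrac14 .$$
The symmetric nonnegative matrix $B=\frac12\mathrm{Id}+A$ thus has row sums at most $\frac12+\frac1{4\tau}\le\frac1\tau$. Moreover,
$$B^2\ge A,\qquad(B^2)_{ii}\le\tfrac14+\Pi_{ii}-\Pi_{ii}^2\le\Pi_{ii}.$$
Let $E$ be the nonnegative diagonal matrix for which $B^2+E$ has the same diagonal as $\Pi$. With $\kappa=1/(\tau N^2)$, set
$$M=\kappa D\Pi D,\qquad Y_0=0,\qquad Y_1=\kappa D(B^2+E)D .$$
Then $XM=0$ and $|M|\le Y_1+N^{-2}J$. The matrix $Y_1$ is completely positive, with row sums at most $2\kappa/\tau^2$. The rows of $M$ have norm at most $\kappa$. Proposition A.3 therefore applies, with
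$$\varrho=\frac1{\tau\sqrt N}\le1,\qquad\vartheta=\frac2{N\tau^3}\le1,\qquad\operatorname{tr}Y_1=\operatorname{tr}M\ge\frac{\kappa n}2=\frac1{6\tau N}.$$
Dividing (A.7) by $\operatorname{tr}M$ gives, for a universal $C_1\ge1$,
$$1\le\frac{C_1\Delta^2}{N\tau^3}+Ck^{16}\,\tau\Big(\Delta^2+\frac ns\Big).$$
The choice $\tau=(2C_1\Delta^2/N)^{1/3}$ proves (5). If this value exceeds $1$, then $n/\Delta^2\le C_1$, and (5) holds for small $c$ because $\Delta\ge1$.

✧ *The distortion.* Let $\delta>\delta_k(\Gamma)$. Choose $X\in\mathbb R^{n\times p}$ with $X^\top X=\mathrm{Id}-\Pi_\Gamma$, and put $u=\delta^2n/p$. The squared column norms of $X$ are at most $1$ and sum to at most $n$. Applying (3) to the basis vector of a shortest column gives $1\le\delta^2(n+1)/p$, so $u\ge1/2$.

There are $3n$ columns of squared norm at most $6n/p$. This is clear if $p\le6n$. Otherwise, at most $p/6$ columns exceed that value. After multiplication by $\sqrt{p/(6n)}$, these columns have norm at most $1$ and satisfy $\mathrm V_k(n/u,\sqrt{6u})$. Now (5) gives $u^4\ge c\,n/k^{48}$, which is (6). $\square$

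The construction above needs $\Pi_{ii}\ge1/2$. For smaller kernels we obtain $Y$ by duality. The argument uses the nonnegativity of the odd traces of a nonnegative matrix, a device also used to bound the second eigenvalue of a graph; see [RST23].

**Lemma A.4 —** *Let $\Gamma\subseteq\mathbb R^p$ have dimension at least $\alpha p$, and let $0<\epsilon,\tau\le1$. Let $r$ be the least even integer with $(1+\epsilon)^r\ge8/\alpha$, and put $R=\frac{32}\alpha\big(\frac2{\alpha\tau}\big)^{r+1}$. There are matrices $M$ and $Z$ such that*
$$0\preceq M\preceq\Pi_\Gamma,\qquad\operatorname{tr}M\ge\frac{\alpha p}2,\qquad0\preceq Z\preceq R\,\mathrm{Id},\qquad\operatorname{tr}Z\le(1+\epsilon)\operatorname{tr}M,\tag{A.8}$$
*and $|M|\le Z+\tau J$.*

**Proof of Lemma A.4 —** The pairs satisfying (A.8) form a nonempty compact convex set. Suppose that none of them satisfies all the inequalities $Z_{ij}+\tau\pm M_{ij}\ge0$. By separation, one nonnegative combination of these inequalities fails on the whole set. Thus there are symmetric matrices $W$ and $H$, with $|H|\le W$, such that
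$$\langle W,Z+\tau J\rangle<\langle H,M\rangle\qquad\text{for all pairs satisfying (A.8)}.\tag{A.9}$$
Since $W\neq0$, we may normalize $\langle W,J\rangle=p$.

Let $I$ be the set of rows of $W$ with sum at most $2/\alpha$. Its complement has at most $\alpha p/2$ elements. Let $M$ be the projection onto the vectors of $\Gamma$ supported in $I$, so that $\operatorname{tr}M\ge\alpha p/2$. Put $h=\langle H,M\rangle/\operatorname{tr}M$. Taking $Z=0$ in (A.9) shows that $h>\tau$.

Let $W'$ and $H'$ agree with $W$ and $H$ on $I\times I$ and vanish elsewhere. The eigenvalues $x_1,\dots,x_p$ of $W'/h$ satisfy $|x_j|\le L:=2/(\alpha\tau)$. Since $r$ is even, entrywise domination and Jensen's inequality give
$$\operatorname{tr}(W'^r)\ge\operatorname{tr}(H'^r)\ge\operatorname{tr}(MH'^r)\ge h^r\operatorname{tr}M .$$
Also $\operatorname{tr}(W'^{r+1})\ge0$. With $a=1/(1+\epsilon)$, it follows that
$$\sum_jx_j^r(x_j+a)\ge\frac{a\alpha p}2 .$$
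A term with $x_j\le a$ is at most $2a^{r+1}\le a\alpha/4$. Every other term is at most $2L^{r+1}$. Hence at least $a\alpha p/(8L^{r+1})\ge2p/R$ of the $x_j$ exceed $a$.

Let $U$ be the spectral projection onto these eigenvalues. It is supported in $I\times I$. With
$$Z=(1+\epsilon)\frac{\operatorname{tr}M}{\operatorname{tr}U}\,U,$$
the pair $(M,Z)$ satisfies (A.8), while $\langle W,Z\rangle\ge h\operatorname{tr}M=\langle H,M\rangle$. This contradicts (A.9). $\square$

**Proof of Theorem 2.2 —** Apply Lemma A.4 to $\Gamma=\ker X$, with
$$\epsilon=\frac1{2\Delta^2},\qquad\tau=\frac{\alpha}{C_2\,k^{16}(\Delta^2+p/s)},$$
where $C_2\ge1$ is a universal constant to be chosen.

Suppose that $(R/\tau)^4\le p$, and let $\kappa=1/(\tau p^2)$. Proposition A.3 applies to the matrices $\kappa M$, $Y_0=\kappa Z$ and $Y_1=0$, with $N=p$, $\vartheta=1$ and $\varrho=R/(\tau\sqrt p)\le p^{-1/4}$. Inequality (A.7) gives
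$$\frac{\alpha}{4\tau p}\le\frac\kappa2\operatorname{tr}M\le Ck^{16}\Big(\frac{\Delta^2}p+\frac1s\Big),$$
which is false if $C_2$ is large enough.

Hence $p<(R/\tau)^4\le(2/(\alpha\tau))^{4(r+6)}$. Since $r\le C\Delta^2\log(2/\alpha)$, this proves (7).

For (8), take $X=\mathrm{Id}-\Pi_\Gamma$, $\Delta=\delta$ and $s=p/\delta^2$, and let $\delta$ decrease to $D$. Here $D\ge\delta(\Gamma)\ge1$ by Proposition 1.3. $\square$

**Proof of Theorem 2.3 —** Let $q\equiv3\pmod 4$ be a large prime. We use the adjacency matrix $A$ of the affine polar graph $\mathrm{VO}_4^-(q)$; see [KM26, Section 3]. This graph has $q^4$ vertices and is regular of degree $(q-1)(q^2+1)$. On $\mathbf 1^\perp$ its eigenvalues are $q-1$ and $-(q^2-q+1)$. The latter has multiplicity $(q-1)(q^2+1)$. Hence
$$G=\mathrm{Id}+\frac J{q^2}-\frac A{q-1}$$
is positive semidefinite, with rank at most $q^3$ and operator norm at most $q+2$.

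Let $x_i\in\mathbb R^{q^3}$ be unit vectors with Gram matrix $G/(1+q^{-2})$. Choose $q^4$ unit vectors $z_i\in\mathbb R^d$, where $d=\lceil C\log q\rceil$, with $|\langle z_i,z_j\rangle|\le1/2$ for $i\ne j$. Normalized random sign vectors have this property with positive probability. Let $X$ have the columns $x_i\otimes z_i\in\mathbb R^n$, where $n=q^3d$.

The matrix $E=X^\top X-\mathrm{Id}$ satisfies
$$2|E|\le W:=\frac A{q-1}+\frac J{q^2}=\mathrm{Id}+\frac{2J}{q^2}-G .$$
For $t=|\gamma|$ and $\|\gamma\|_1=1$, we thus have
$$2\|X\gamma\|_2^2+\frac2{q^2}-\|\gamma\|_2^2=t^\top Gt+\sum_{i,j}\big(W_{ij}t_it_j+2E_{ij}\gamma_i\gamma_j\big).$$
The first term on the right is a sum of squares. Each remaining summand is a nonnegative combination of the four products $(t_i\pm\gamma_i)(t_j\pm\gamma_j)$. So $X$ satisfies $\mathrm V_2(q^2/2,\sqrt2)$. Since $3n\le q^4$, we may keep $p=3n$ columns, which proves the first claim.

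By the Schur product theorem, $X^\top X\preceq(q+2)\,\mathrm{Id}$. Hence $X^\top X\preceq(q+2)(\mathrm{Id}-\Pi_{\ker X})$, and
$$\delta_2(\ker X)^2\le\max\{2(q+2),\,2p/q^2\}=6qd\le Cn^{1/3}(\log n)^{2/3}.\qquad\square$$

**Proof of Proposition 2.4 —** Keep $N=2n$ columns, and let $\Pi$ be the projection onto their kernel. With $\kappa=N^{-3/2}/2$, put
$$M=\kappa\Pi,\qquad Y_0=0,\qquad Y_1=\frac\kappa2\sum_{i,j}|\Pi_{ij}|(e_i+e_j)(e_i+e_j)^\top .$$
Then $|M|\le Y_1$, and the row sums of $Y_1$ are at most $2\kappa\sqrt N=1/N$. Proposition A.3, with $\varrho=\vartheta=1$, gives $b^2/s\ge\operatorname{tr}M\ge1/(4\sqrt N)$. $\square$

**Proof of Proposition 1.3 —** The first inequality follows by restricting (3) to $\Gamma$.

For the second, write $\delta=\delta(\Gamma)$. Apply (1) to a design with orthonormal rows and kernel $\Gamma$. The Cauchy–Schwarz inequality then gives
$$\|\gamma\|_2^2\le5\delta^2\Big(\frac{\|\gamma\|_1^2}p+\|(\mathrm{Id}-\Pi_\Gamma)\gamma\|_2^2\Big).$$
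Write the quadratic form
$$9\delta^2\|(\mathrm{Id}-\Pi_\Gamma)\gamma\|_2^2+9\delta^2\Lambda^2/p-\|\gamma\|_2^2$$
in the $2p$ variables $(t_i\pm\gamma_i)/2$, whose sum is $\Lambda$. It is at least $\lambda=4\delta^2/p$ on the standard simplex, and the entries of its matrix are at most $L=19\delta^2$ in absolute value. By the effective Pólya theorem [PR01], its product with $\Lambda^{k-2}$ has nonnegative coefficients as soon as $k>L/\lambda$. This holds for $k\ge5p$, and the product then belongs to $\mathcal P_k$. $\square$

## References

- [BBH+12] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer and Y. Zhou, *Hypercontractivity, sum-of-squares proofs, and their applications*, STOC 2012.
- [Bha26] V. Bhattiprolu, *Inapproximability of L1→L2 subspace distortion*, arXiv:2611.22531.
- [CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, *Uniform sampling for matrix approximation*, ITCS 2015.
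- [dA11] A. d'Aspremont, *Sparse recovery, Kashin decomposition and conic programming*, arXiv:1101.3027.
- [dAEG11] A. d'Aspremont and L. El Ghaoui, *Testing the nullspace property using semidefinite programming*, Math. Program. 127 (2011).
- [dC13] Y. de Castro, *A remark on the lasso and the Dantzig selector*, Statist. Probab. Lett. 83 (2013); arXiv:1108.5533.
- [GG84] A. Garnaev and E. Gluskin, *The widths of a Euclidean ball*, Dokl. Akad. Nauk SSSR 277 (1984).
- [GHR24] V. Guruswami, J.-T. Hsieh and P. Raghavendra, *Certifying Euclidean sections and finding planted sparse vectors beyond the $\sqrt n$ dimension threshold*, FOCS 2024.
- [GJJ+20] M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin and G. Rajendran, *Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes*, FOCS 2020.
- [GLR10] V. Guruswami, J. Lee and A. Razborov, *Almost Euclidean subspaces of $\ell_1^N$ via expander codes*, Combinatorica 30 (2010).
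- [JN11] A. Juditsky and A. Nemirovski, *On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization*, Math. Program. 127 (2011).
- [Kas77] B. Kashin, *The widths of certain finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977).
- [KM26] C. Kümmerle and D. G. Mixon, *Explicit restricted isometries with $k=m^{2/3-o(1)}$*, arXiv:2611.14475.
- [Kun20] D. Kunisky, *Positivity-preserving extensions of sum-of-squares pseudomoments over the hypercube*, arXiv:2009.07269.
- [Las01] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM J. Optim. 11 (2001).
- [LP11] G. Last and M. Penrose, *Poisson process Fock space representation, chaos expansion and covariance inequalities*, Probab. Theory Related Fields 150 (2011).
- [MRX20] S. Mohanty, P. Raghavendra and J. Xu, *Lifting sum-of-squares lower bounds: degree-2 to degree-4*, STOC 2020.
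- [Par00] P. Parrilo, *Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization*, Ph.D. thesis, Caltech, 2000.
- [PR01] V. Powers and B. Reznick, *A new bound for Pólya's theorem with applications to polynomials positive on polyhedra*,J. Pure Appl. Algebra 164 (2001).
- [RST23] E. Räty, B. Sudakov and I. Tomon, *Positive discrepancy, MaxCut, and eigenvalues of graphs*, arXiv preprint, 2023.
- [WBP16] T. Wang, Q. Berthet and Y. Plan, *Average-case hardness of RIP certification*, NIPS 2016.
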